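# When can fixed and random effects be selected? Gaussian additive mixed models with arbitrary designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines, design by design, which effects can be selected in a nonparametric additive mixed model. The random effects are independent Gaussian variance components, and the additive functions lie in a ball of a given Hilbert space, such as a Sobolev space. The design is held fixed and may be crossed, unbalanced or collinear. When upper bounds on the nuisance variances are given, the minimax selection boundary of each effect equals the value of an explicit convex program, up to universal constants. One quadratic statistic attains it. When the variances are unrestricted and their number is fixed, an effect can be selected consistently if and only if a separation index diverges. The index compares two centered Gaussian laws, in which the unknown functions are replaced by least favorable random effects. Consistency is required uniformly over every ball of functions and, for a fixed effect, locally uniformly in the variances. Sufficiency is proved with a rule that does not know the variances, and holds even if they cannot be estimated consistently. Closed forms are obtained for factors with few levels and for subject-level covariates.

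**AMS 2000 subject classifications:** Primary 62G10; secondary 62G08, 62J10, 62C20.

**Keywords and phrases:** Additive mixed model, convex duality, minimax testing, selection consistency, variance components.

## 1. Introduction

We ask when the data allow the nonzero terms of an additive mixed model to be identified. The responses are

$$Y_i=\mu+\sum_{p=1}^P f_p(X_{ip})+\sum_{q=1}^Q z_{iq}'u_q+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where the $f_p$ are unknown smooth functions, and $u_q\sim N(0,\theta_qI)$ and $\epsilon\sim N(0,\theta_0I)$ are independent. A fixed effect is absent if $f_p=0$, and a random effect is absent if $\theta_q=0$. Suitable vectors $z_{iq}$ give crossed or nested factors, and random intercepts and trends for repeated measurements.

Lai, Huang and Lee (2012) posed this joint selection problem. They combined the adaptive group lasso with backward elimination of random effects. Their theorems concern the fixed effects, and require the covariance of the random effects to be known or consistently estimated. No consistent estimate exists for the factors with a handful of levels in their first simulation model. The selection of random effects was left without theory. It has a difficulty of its own: an unknown function can imitate a random effect, and conversely, to an extent that depends on the design.

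For a linear mean, sufficient conditions for consistent selection are given by Jiang and Rao (2003), Bondell *et al.* (2010), Fan and Li (2012) and Chen *et al.* (2026); see Müller *et al.* (2013) for a review. Chang *et al.* (2021) study a fixed number of clusters, and Ekvall and Bottai (2025) study inference near the boundary. Optimal quadratic procedures are known for sequence models and problems reducible to them (Donoho and Nussbaum, 1990; Ingster and Suslina, 2003; Comminges and Dalalyan, 2013; Butucea and Stepanova, 2017). The effect of an unknown smooth mean on estimating the error variance has been determined for particular design classes (Wang *et al.*, 2008; Shen *et al.*, 2020; Aronow and Lopatto, 2026). We know of no necessary and sufficient condition for (1) on a general design, where the matrices involved do not commute.

Our goal is to supply such a condition for functions in Hilbert balls. Roughly, *an effect can be selected exactly when it remains visible after the unknown functions are replaced by Gaussian random effects with an arbitrary covariance of bounded trace.* Theorem 1 gives this principle as a minimax boundary when the nuisance variances have given bounds. Theorems 2 and 3 give it as a criterion for consistency when $Q$ is fixed and the variances are unrestricted. For fixed effects, that criterion asks for power locally uniformly in the variances.

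Several ingredients are borrowed. Optimized quadratic forms for variance components go back to Rao (1971). Separating convex sets of second moments is the quadratic lifting of Juditsky and Nemirovski (2020). Hiding a variance in a random mean is standard in the variance estimation papers above, and pairwise comparisons on a net follow Le Cam (1973) and Birgé (1983). The two main new steps are Lemmas 2 and 3. The first turns a failure of convex separation into two close Gaussian laws. The second localizes the unknown variances at a cost free of $n$ and of the design, even when the fitted model is wrong.

Section 2 puts (1) in matrix form. Section 3 defines the boundary and the index, and Section 4 describes the selection rules. The theorems are in Section 5 and examples in Section 6. Proofs are in the appendices.

## 2. Hilbert space modeling of nonparametric fixed effects

Let $f_p$ belong to a separable Hilbert space $\mathcal H_p$ of functions, for example a Sobolev space or a spline space with a roughness norm. Expand $f_p=\sum_k\beta_{pk}\phi_{pk}$ in an orthonormal basis, which may be infinite. Put $X_p=(\phi_{pk}(X_{ip}))_{i,k}$, $X=[X_1,\dots,X_P]$ and $\beta=(\beta_1',\dots,\beta_P')'$. Then $\|\beta\|^2=\sum_p\|f_p\|_{\mathcal H_p}^2$, and $XX'$ is the additive kernel matrix. Write $X_{-p}$ for $X$ with block $p$ replaced by zero.

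We condition on the design. A free intercept is removed by passing to orthonormal error contrasts, and we keep the same notation. All theorems refer to the resulting model

$$Y\sim N(X\beta,V_\theta),\qquad V_\theta=\sum_{j=0}^Q\theta_jK_j,\qquad \theta\in\Theta=(0,\infty)\times[0,\infty)^Q. \tag{2}$$

Here $K_0=I$ and $K_q=Z_qZ_q'$, where $Z_q$ has rows $z_{iq}'$.

The *size* of random effect $q$ is $\theta_q$. The size of fixed effect $p$ is a quadratic form $\beta'D_p\beta$ in $\beta_p$, such as $\int f_p^2$ or $n^{-1}\sum_if_p(X_{ip})^2$. The letter $e$ stands for an effect of either kind.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\preceq$ for the positive semidefinite order. The letter $S$, with or without indices, always denotes a finite rank positive semidefinite operator on the space of $\beta$. It plays the role of a prior covariance.

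## 3. Measuring the separation of an effect

### 3.1. Bounded variance components

Given $V\succ0$ and $\Sigma\succeq0$, put $W=V+\Sigma$ and

$$\mathcal B(V)=\{V^{1/2}EV^{1/2}+W^{1/2}JW^{1/2}:\ E,J\text{ symmetric},\ \|E\|_F\le1,\ \|J\|_*\le1\}. \tag{3}$$

The first term represents sampling noise, and the second what an unknown function can imitate. The set $\mathcal B(V)$ is the unit ball of a norm $|\cdot|_V$ on symmetric matrices. Its dual norm is

$$\|A\|_V=\|V^{1/2}AV^{1/2}\|_F+\|W^{1/2}AW^{1/2}\|. \tag{4}$$

Suppose that a radius $R>0$ and bounds $b\in\Theta$ are given.

- For random effect $q$, let $I_e=\{0,\dots,Q\}\setminus\{q\}$ and $\Sigma=R^2XX'$.
- For fixed effect $p$, let $I_e=\{0,\dots,Q\}$ and $\Sigma=R^2X_{-p}X_{-p}'$.

In both cases put $V=\sum_{j\in I_e}b_jK_j$ and

$$\mathcal C_e=\mathcal B(V)+\Big\{\sum_{j\in I_e}c_jK_j:\ |c_j|\le b_j\Big\}. \tag{5}$$

The *boundary* of $e$ is

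$$r_e=\begin{cases}\max\{r:\ rK_q\in\mathcal C_e\},&\text{random effect }q,\\[2pt] \sup\{\operatorname{tr}(D_pS):\ \operatorname{tr}S\le R^2,\ XSX'\in\mathcal C_e\},&\text{fixed effect }p.\end{cases} \tag{6}$$

The first line is a semidefinite program. So is the second when the bases are finite.

### 3.2. Unrestricted variance components

For $M_0,M_1\succ0$, let $\delta(M_0,M_1)=(\sum_i\log^2\lambda_i)^{1/2}$, where the $\lambda_i$ are the eigenvalues of $M_0^{-1}M_1$. This is the shortest length of a path $M_s$ from $M_0$ to $M_1$, with speed $\|M_s^{-1/2}\dot M_sM_s^{-1/2}\|_F$ (Bhatia, 2007, Section 6.1). Define

$$d(M_0,M_1)=\inf_{S_0,S_1}\big\{\delta(M_0+XS_0X',\,M_1+XS_1X')+\operatorname{tr}S_0+\operatorname{tr}S_1\big\}. \tag{7}$$

Adding a positive semidefinite matrix to a path cannot lengthen it. Hence adding one to both arguments cannot increase $\delta$, and it follows that $d$ satisfies the triangle inequality.

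Define $d_{-p}$ in the same way with $X_{-p}$ in place of $X$, and write $d(\theta,\theta')=d(V_\theta,V_{\theta'})$. The *separation indices* of a random effect, and of a fixed effect of size $r$, are

$$\Delta_q^{\rm ran}(\theta)=\inf\{d(\theta,\theta'):\ \theta'\in\Theta,\ \theta_q'=0\}, \tag{8}$$

$$\Delta_p^{\rm fix}(\theta,r)=\inf\big\{d(\theta,\theta'')+\operatorname{tr}S+d_{-p}(V_{\theta'},V_{\theta''}+XSX'):\ \theta',\theta''\in\Theta,\ \operatorname{tr}(D_pS)\ge r\big\}. \tag{9}$$

Whether $d$ is large can be decided by two semidefinite programs.

**Proposition 1.** *Let $V,U\succ0$, take $\Sigma=XX'$, and put $\gamma=\max(|U-V|_V,|U-V|_U)$. Then $d=d(V,U)$ satisfies $d\le9(1+2\gamma)^2$ and $\gamma\le d+d(1+d)\exp(d)$.*

## 4. Selection rules

### 4.1. The quadratic rule

In the setting of Section 3.1, let $\mathcal D_e=\{sK_q:s>r_e\}$ for a random effect. For a fixed effect, let $\mathcal D_e=\{XSX':\operatorname{tr}S\le R^2,\ \operatorname{tr}(D_pS)>r_e\}$. This convex set is disjoint from $\mathcal C_e$, which has the origin in its interior. Hence there is a symmetric matrix $A_e$ with

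$$\|A_e\|_V+\sum_{j\in I_e}b_j|\operatorname{tr}(A_eK_j)|\le1,\qquad \operatorname{tr}(A_eM)\ge1\quad\text{for all }M\in\mathcal D_e. \tag{10}$$

The quadratic rule with threshold $x$ selects $e$ when $|Y'A_eY|>x$.

### 4.2. The adaptive rule

Without bounds on $\theta$, the rule has three steps. They are specified in Lemmas 3–5 and assembled in Appendix C.

1. *Localization:* Sums of squares are used to compare the points of a geometric grid of variance vectors. The plausible points are retained.
2. *Random effects selection:* At one plausible point, at most $Q+1$ further quadratic forms determine a convex confidence set for $\theta$, of bounded $d$-diameter. Effect $q$ is selected if no point of this set has $\theta_q=0$.
3. *Fixed effects selection:* Step 1 is repeated in the model without $f_p$, and each plausible point is tested with three quadratic forms. Effect $p$ is selected if all these points are rejected.

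## 5. Theoretical results

We impose two conditions throughout.

(A.1) Model (2) holds, and each $K_q$ is nonzero.

(A.2) Evaluation at the design points is continuous on each $\mathcal H_p$. Each $D_p$ is a bounded, nonzero, positive semidefinite operator acting only on block $p$.

Under these conditions $0<r_e<\infty$.

### 5.1. Minimax property of the quadratic rule

**Theorem 1** (variances bounded). *There are universal constants $c,C>0$ with the following property. Fix a design, $R$, $b$ and an effect $e$. Consider the parameters with $\|\beta\|\le R$ and $\theta_j\le b_j$ for $j\in I_e$. For all $x,t\ge1$:*

1. *The quadratic rule selects $e$ with probability at most $C\exp(-cx)$ when $e$ is absent. It misses $e$ with probability at most $C(x/t)^{1/2}$ when the size of $e$ exceeds $tr_e$.*
2. *For every rule, the largest probability of selecting $e$ when it is absent, plus the largest probability of missing $e$ when its size exceeds $r_e/t$, is at least $1-Ct^{-1/4}$.*

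The constants do not depend on $n$, $P$, $Q$ or the spaces $\mathcal H_p$. A union bound gives joint selection.

**Corollary 1.** *Suppose $\|\beta\|\le R$ and $\theta\le b$. Suppose that $s$ effects are present, each with size exceeding $tr_e$. Then the quadratic rule selects exactly the true model with probability at least $1-C(P+Q)\exp(-cx)-Cs(x/t)^{1/2}$.*

### 5.2. Consistency property of the adaptive rule

**Theorem 2** (variances unrestricted; sufficiency). *For each $Q$ and $\varepsilon\in(0,1)$ there is a nonincreasing function $\psi$, with $\psi(y)\to0$ as $y\to\infty$, such that the following holds. For every design and $R\ge1$ there is one rule that, for all $\|\beta\|\le R$ and all $\theta\in\Theta$,*

1. *selects any given absent effect with probability at most $\varepsilon$;*
2. *misses random effect $q$ with probability at most $\psi\{\Delta^{\rm ran}_q(\theta)/R^2\}$;*
3. *misses fixed effect $p$ with probability at most $\psi\{\Delta^{\rm fix}_p(\theta,\beta'D_p\beta)/R^2\}$.*

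**Theorem 3** (variances unrestricted; necessity). *For all $H,\eta>0$ there are $R,\varepsilon>0$, depending only on $H$ and $\eta$, with the following property. On any design, take a rule that selects $e$ with probability at most $\varepsilon$ whenever $e$ is absent and $\|\beta\|\le R$.*

1. *If $e$ is random effect $q$ and $\Delta_q^{\rm ran}(\theta)<H$, the rule selects $e$ with probability at most $\eta$ at some $(\beta,\theta)$ with $\|\beta\|\le R$.*
2. *If $e$ is fixed effect $p$, $r>0$ and $\Delta_p^{\rm fix}(\theta,r)<H$, the same holds at some $(\beta,\theta'')$ with $\|\beta\|\le R$, $\beta'D_p\beta\ge r$ and $d(\theta,\theta'')<H$.*

Now take any sequence of designs with $Q$ fixed, and sequences $\theta^{(n)}\in\Theta$ and $r_n>0$. Call a sequence of rules *consistent for $e$* if, for every $R$, the following hold uniformly over $\|\beta\|\le R$.

(B.1) The probability of selecting $e$ tends to zero, uniformly over the parameters at which $e$ is absent.

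(B.2) For a random effect, the probability of missing it at $\theta^{(n)}$ tends to zero. For a fixed effect, the probability of missing it tends to zero uniformly over $\beta'D_p\beta\ge r_n$ and $d(\theta,\theta^{(n)})\le R$.

The last requirement is the analogue of regularity along contiguous sequences. By the argument of Theorem 3, variance vectors at bounded $d$-distance cannot be told apart consistently.

**Corollary 2.** *A consistent sequence of rules exists for random effect $q$ if and only if $\Delta^{\rm ran}_q(\theta^{(n)})\to\infty$. One exists for fixed effect $p$ if and only if $\Delta^{\rm fix}_p(\theta^{(n)},r_n)\to\infty$.*

*Suppose also that $P$ is fixed, $\|\beta\|$ is bounded, and the index of every present effect diverges. Then the rule of Theorem 2, with $\varepsilon\to0$ and $R\to\infty$ slowly enough, selects the true model with probability tending to one.*

## 6. Examples

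The longer calculations are in Appendix A.

**Model 1** (factors with few levels). If $K_q$ has rank $\ell$, then on every design, and with $V$ as in Section 3.1,

$$1\le r_e\operatorname{tr}\{Z_q'(V+R^2XX')^{-1}Z_q\}\le3\ell. \tag{11}$$

For bounded $\ell$, the familiar device of treating spline coefficients as independent random effects (Ruppert *et al.*, 2003) therefore gives the right order, when their variance is $R^2$.

For unrestricted variances, consider crossed factors as in the first model of Lai *et al.* (2012). Let $P$, $Q$, $\theta_0$ and the numbers of levels be fixed, with at least two levels per factor. Suppose that every combination of levels occurs at least $cn$ times for some $c>0$. Suppose also that the kernels are bounded and that the covariate vectors are i.i.d. given the levels. Then $\Delta^{\rm ran}_q\to\infty$ in probability if and only if $n\theta_q\to\infty$. The variances of the other factors may vary arbitrarily with $n$.

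**Model 2** (random intercept with subject-level covariates). Take $N$ subjects with $m\ge2$ measurements each, a random intercept with matrix $K_1$, and no free intercept. Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of the $N\times N$ additive kernel matrix of the subjects. For every placement of the covariates, and with $1/0=\infty$,

$$1\le r_e\min_{0\le k\le N}\Big\{\frac{m\sqrt k}{b_0}+\frac1{R^2}\sum_{i>k}\frac1{\lambda_i}\Big\}\le12. \tag{12}$$

Thus the *smallest* kernel eigenvalues decide what can be selected.

For one equispaced covariate and a periodic Sobolev space of order $\alpha>1/2$, the kernel matrix is circulant. Its eigenvalues have orders $Nj^{-2\alpha}$, $j=1,\dots,N$, so

$$r_e\asymp \frac{b_0}{m\sqrt N}+R^2N^{-2\alpha}.$$

No number of replicates removes the second term. On a full grid in a fixed number $P\ge2$ of covariates, the kernel matrix has rank at most $PN^{1/P}$. The second term then disappears for large $N$.

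The confounding also runs the other way. Suppose the kernel matrix $G_p=\Phi\Phi'$ of covariate $p$ is invertible, and measure size by the empirical mean square. The choice $S=r\Phi'G_p^{-2}\Phi$ on block $p$ gives $XSX'=rK_1$. Hence $\Delta^{\rm fix}_p(\theta,r)\le r\operatorname{tr}(G_p^{-1})$ for every $m$, even when the random intercept is absent.

With no covariates and $m$ fixed, (12) gives a boundary of order $N^{-1/2}$. In that case criterion (14) of Lai *et al.* (2012) charges order $N\log n$ for a random intercept of fixed positive variance, while its other terms are $O_p(n)$. It therefore removes that intercept with probability tending to one.

**Model 3** (a design that calls for an indefinite form). Take $N$ pairs of observations and $b_0=1$. Let $\Sigma$ and $K_1$ be block diagonal, with blocks $\operatorname{diag}(N,0)$ and $zz'$, where $z=(1,N^{-1/4})'$. The form $2\sum_iY_{i1}Y_{i2}$ has $\operatorname{tr}A=0$, $\|A\|_V\le3\sqrt N$ and $\operatorname{tr}(AK_1)=2N^{3/4}$. Hence $r_e\le\frac32N^{-1/4}$.

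On the other hand, $zz'\preceq2\operatorname{diag}(1,N^{-1/2})$ gives $\operatorname{tr}(AK_1)\le2\|A\|_V$ for every $A\succeq0$. Restricting (10) to sums of squares would lose a factor of order at least $N^{1/4}$.

## 7. Summary

For Gaussian variance components and Hilbert smoothness classes, the possibility of selecting an effect is governed by second moments, on every design. With bounded nuisance variances, a convex program gives the minimax boundary up to universal constants. With a fixed number of unrestricted variances, the indices (8) and (9) give a necessary and sufficient condition for consistency in the sense of (B.1)–(B.2).

The function $\psi$ in Theorem 2 depends on $Q$, and the adaptive rule is a theoretical construction whose computation we have not addressed. Hölder balls, classes defined by sparsity, and unknown correlations among random effects are not covered.

## Appendix A: Derivations for Section 6

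*Derivation of (11).* If $r\operatorname{tr}(W^{-1}K_q)\le1$, then $rK_q\in\mathcal B(V)$, using the nuclear term alone. Conversely, every element of $\mathcal C_e$ is $\preceq3W$. So each of the $\ell$ nonzero eigenvalues of $r_eW^{-1}K_q$ is at most 3.

*Crossed factors.* Deleting $\theta_q$ shows that $\Delta_q^{\rm ran}\le\theta_q\operatorname{tr}(K_q)/\theta_0\le n\theta_q/\theta_0$.

For the converse, take two combinations of levels that differ only in factor $q$. Let $a$ be the unit contrast between $\lceil cn\rceil$ observations from each. Then $Z_j'a=0$ for $j\ne q$, and $a'K_qa\ge cn$. Also $E(a'XX'a)=O(1)$, because $a$ sums to zero and the rows of $X$ are i.i.d. with bounded norms.

Suppose $\Delta^{\rm ran}_q<H$. Then there are $M_0=V_{\theta'}+XS_0X'$ and $M_1=V_\theta+XS_1X'$ with $\theta'_q=0$, $\operatorname{tr}S_i<H$ and $\exp(-H)M_0\preceq M_1\preceq\exp(H)M_0$. Take traces against the projection orthogonal to all the $Z_j$. Since $\|XX'\|=O(n)$, this gives $\theta'_0=O(1)$. Consequently

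$$cn\theta_q\le a'M_1a\le\exp(H)\{O(1)+Ha'XX'a\}.$$

If $n\theta_q\to\infty$, this event has probability tending to zero.

*Derivation of (12).* Use a common eigenbasis of $K_1$ and $\Sigma$. On the $N$ between-subject coordinates their eigenvalues are $m$ and $mR^2\lambda_i$. On the remaining coordinates, of which there are at least $N$, both vanish. For the left inequality, put the first $k$ between-subject coordinates of $rK_1$ in the Frobenius term of (3), and the others in the nuclear term.

For the right inequality, let $rK_1\in\mathcal C_e$. Taking diagonals gives a number $c$ and vectors $v,w$ with $\|v\|_2\le2$ and $\|w\|_1\le1$, such that

$$rm=b_0v_i+mR^2\lambda_iw_i+c\quad\text{(between)},\qquad 0=b_0v_i+c\quad\text{(within)}.$$

The second equation gives $|c|\le2b_0/\sqrt N$. If $r\le4b_0/(m\sqrt N)$, use $k=N$. Otherwise $rm-c\ge rm/2$. Let $k$ count the between-subject coordinates with $v_i\ge rm/(4b_0)$, so that $rm\sqrt k/b_0\le8$. The other $N-k$ coordinates satisfy $R^2\lambda_iw_i\ge r/4$. Hence $rR^{-2}\sum_{i>k}\lambda_i^{-1}\le4$.

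## Appendix B: Lemmas

In this appendix $\tilde X$ is either $X$ or $X_{-p}$, $\tilde d$ is the corresponding distance, and $\Sigma=\tilde X\tilde X'$. Call a vector $\nu$ *admissible* if $\nu=\tilde X\beta$ with $\|\beta\|\le1$. The set $\mathcal S=\{\tilde XS\tilde X':\operatorname{tr}S\le1\}$ is the convex hull of the matrices $\nu\nu'$ with $\nu$ admissible, and is compact. For $A\succeq0$ put

$$h(A)=\max_{U\in\mathcal S}\operatorname{tr}(AU)=\|\Sigma^{1/2}A\Sigma^{1/2}\|,\qquad g_M(A)=\operatorname{tr}(AM)+h(A),\qquad \hat g(A)=Y'AY+h(A).$$

Write $g_\theta$ for $g_{V_\theta}$. An inequality between such functions is meant for all $A\succeq0$.

The closed convex set $M+\mathcal S-\{B:B\succeq0\}$ has support function $g_M(A)$ for $A\succeq0$, and $+\infty$ otherwise. Hence, for symmetric $M$ and $V$ and for $H>0$,

$$\operatorname{tr}(AV)\le Hg_M(A)\ \text{ for all }A\succeq0\iff V/H\preceq M+U\ \text{ for some }U\in\mathcal S. \tag{13}$$

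We also need two bounds for $N(0,M_0)$ and $N(0,M_1)$. With $\delta=\delta(M_0,M_1)$,

$$\mathrm{TV}\le\delta,\qquad \mathrm{KL}\le\delta^2\exp(\delta). \tag{14}$$

The first holds because the Hellinger affinity is $\prod_i\cosh(\frac12\log\lambda_i)^{-1/2}\ge\exp(-\delta^2/16)$. The second follows from $\mathrm{KL}=\frac12\sum_i(\lambda_i-1-\log\lambda_i)$.

**Lemma 1.** *Let $Y\sim N(\nu,U)$. The constants below are universal.*

*(a) If $T$ is a polynomial of degree at most two in $Y$ with $ET^2=1$, then $P(|T|\le x)\le C\sqrt x$ and $P(|T|>x)\le C\exp(-cx)$ for all $x>0$.*

*(b) For symmetric $A$, $\operatorname{Var}(Y'AY)=2\operatorname{tr}(AUAU)+4\nu'AUA\nu$. If $\nu$ is admissible, then $|\nu'A\nu|\le\|A\|_V$ and $\nu'AVA\nu\le\|A\|_V^2$. If also $U\preceq LV$ with $L\ge1$, then $E\{Y'AY-\operatorname{tr}(AU)\}^2\le7L^2\|A\|_V^2$.*

*(c) If $U\succ0$, $M=U+\nu\nu'$ and $0\ne A\succeq0$, then $P\{|\log\hat g(A)-\log g_M(A)|\ge y\}\le C\exp(-y/2)$ for all real $y$.*

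*Proof.* The two bounds in (a) are Theorem 8 of Carbery and Wright (2001) and Theorem 6.7 of Janson (1997). The variance formula is standard. An admissible $\nu$ equals $W^{1/2}w$ with $\|w\|\le1$, which gives the next two bounds because $V\preceq W$. Also $\operatorname{tr}(AUAU)\le L^2\operatorname{tr}(AVAV)$, which completes (b). Since $E\hat g(A)=g_M(A)$, part (c) follows from (a) and Markov's inequality. □

**Lemma 2.** *Let $V,M_0,M_1\succ0$ and $H\ge1$.*

*(a) If $M_1-M_0\in\eta\mathcal B(V)$ and $M_0,M_1\succeq V/H$, there are $S_0,S_1$ with ranges in that of $\tilde X'$ such that $\operatorname{tr}S_0+\operatorname{tr}S_1\le\eta$ and*

$$\delta(M_0+\tilde XS_0\tilde X',\,M_1+\tilde XS_1\tilde X')\le H\eta+3\sqrt{H\eta}.$$

*(b) If $M_1-M_0\in H\mathcal B(V)$, and $\operatorname{tr}(AV)\le Hg_{M_i}(A)$ for all $A\succeq0$ and $i=0,1$, then $\tilde d(M_0,M_1)\le9H^2$.*

*Proof.* (a) Split the nuclear term into its positive and negative parts. This gives

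$$M_1+W^{1/2}J_1W^{1/2}=M_0+W^{1/2}J_0W^{1/2}+V^{1/2}EV^{1/2}, \tag{15}$$

with $J_i\succeq0$, $\operatorname{tr}J_0+\operatorname{tr}J_1\le\eta$ and $\|E\|_F\le\eta$. Put $\Gamma_i=\tilde X'W^{-1/2}J_i^{1/2}$, $\Psi_i=V^{1/2}W^{-1/2}J_i^{1/2}$ and $S_i=\Gamma_i\Gamma_i'$. Since $W=\tilde X\tilde X'+V$,

$$\tilde X\Gamma_i+V^{1/2}\Psi_i=W^{1/2}J_i^{1/2},\qquad \operatorname{tr}S_i+\|\Psi_i\|_F^2=\operatorname{tr}J_i.$$

For $s\in[0,1]$ let $F_s=\tilde X\Gamma_i+sV^{1/2}\Psi_i$ and $B_s=M_i+F_sF_s'$. This path joins $M_i+\tilde XS_i\tilde X'$ to $M_i+W^{1/2}J_iW^{1/2}$. Its speed is at most

$$2\|B_s^{-1/2}V^{1/2}\|\,\|\Psi_i\|_F\,\|B_s^{-1/2}F_s\|\le2(H\operatorname{tr}J_i)^{1/2}.$$

The two paths therefore have total length at most $3\sqrt{H\eta}$. The segment between their final points stays above $V/H$. By (15), its length is at most $H\eta$.

(b) By (13), $M_i+U_i\succeq V/H$ for some $U_i\in\mathcal S$. Add $U_0+U_1$ to both matrices and apply (a) with $\eta=H$. This gives $\tilde d\le H^2+3H+H+4\le9H^2$. □

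In the next three lemmas, $C$ depends only on $Q$. We first construct the grid. Put $c_0=4(Q+1)$ and

$$\kappa_j(\theta)=\max_{0\ne A\succeq0}\frac{\operatorname{tr}(AK_j)}{g_\theta(A)}\in(0,\infty),\qquad j=0,\dots,Q.$$

Clearly $\theta_j\kappa_j(\theta)\le1$. Define $b=b(\theta)$ by $\log b_j=\lceil-\log\kappa_j(\theta)\rceil$. Then $b_j\operatorname{tr}(AK_j)\le3g_\theta(A)$, and hence

$$\theta\le b,\qquad g_\theta\le g_b\le c_0g_\theta,\qquad 1/c_0\le b_j\kappa_j(b)\le1. \tag{16}$$

Let $\mathcal L=\{b(\theta):\theta\in\Theta\}$, with distance $\rho(b,b')=\max_j|\log(b_j/b_j')|$. In logarithmic coordinates, $\mathcal L$ is a subset of $\mathbb Z^{Q+1}$. By (16), for each $b\in\mathcal L$ and each $j$ we can choose $A_{bj}\succeq0$ with

$$g_b(A_{bj})=1,\qquad b_j\operatorname{tr}(A_{bj}K_j)\ge1/c_0. \tag{17}$$

Given $x\ge1$, call $b\in\mathcal L$ *plausible* if

$$|\log\hat g(A_{b'j})-\log g_b(A_{b'j})|\le x+\rho(b,b')/4\qquad\text{for all }b'\in\mathcal L\text{ and all }j.$$

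For $L\ge1$, put $\Theta_b(L)=\{\theta\in\Theta:\theta\le Lb,\ g_b\le Lg_\theta\}$. This set is convex, since $g_\theta(A)$ is affine in $\theta$.

**Lemma 3.** *(a) If $Y\sim N(\nu,V_\theta)$ with $\nu$ admissible, then $b(\theta)$ is plausible with probability at least $1-C\exp(-x/2)$.*

*(b) Any two plausible points satisfy $\rho(b,b')\le3x+2\log c_0$.*

*(c) Let $Y$ have any nonsingular Gaussian law. Let $\mathcal E_b$, $b\in\mathcal L$, be events, each of probability at most $\gamma$. Then*

$$P(\mathcal E_b\text{ occurs for some plausible }b)\le C\exp(x/4)\sqrt\gamma.$$

*Proof.* Write $M=E(YY')$.

(a) For $b=b(\theta)$, admissibility and (16) give $g_b/c_0\le g_M\le2g_b$. By Lemma 1(c), the failure probability is at most $C\sum_{b'}\exp\{-x/2-\rho(b,b')/8\}\le C\exp(-x/2)$.

(b) Let $\rho=\rho(b,b')$. Exchanging the points if necessary, $b_j=\exp(\rho)b_j'$ for some $j$. For $A=A_{b'j}$, (17) gives

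$$\log g_b(A)-\log g_{b'}(A)\ge\rho-\log c_0. \tag{18}$$

If both points are plausible, the left side is at most $2x+\rho/4$.

(c) Let $\pi_b$ be the probability that $b$ is plausible. For any pair $b,b'$, one of the two logarithms in (18) differs from $\log g_M(A)$ by at least $(\rho-\log c_0)/2$. The corresponding point is plausible only if $|\log\hat g(A)-\log g_M(A)|\ge\rho/4-x-\frac12\log c_0$. By Lemma 1(c),

$$\min(\pi_b,\pi_{b'})\le C\exp\{x/2-\rho(b,b')/8\}.$$

Choose $b'$ with $\pi_{b'}\ge\frac12\sup_b\pi_b$. Then $\pi_b\le2\min(\pi_b,\pi_{b'})$ for every $b$, so $\sum_b\sqrt{\pi_b}\le C\exp(x/4)$. The required probability is at most $\sum_b\min(\pi_b,\gamma)\le\sqrt\gamma\sum_b\sqrt{\pi_b}$. □

**Lemma 4.** *For each $\varepsilon>0$ there is $H_1=H_1(\varepsilon,Q)$ with the following property. On every design there is a countable family of convex subsets of $\Theta$, called cells, and a data-dependent choice of one cell, such that:*

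*(a) each cell has $d$-diameter at most $H_1$;*

*(b) each $\theta$ lies in at most $H_1$ cells;*

*(c) whenever $\|\beta\|\le1$, the chosen cell contains $\theta$ with probability at least $1-\varepsilon$.*

*Proof.* Take $\tilde X=X$, and choose $x$ so that the failure probability in Lemma 3(a) is at most $\varepsilon/2$. Let $\hat b$ be the first plausible point in a fixed enumeration of $\mathcal L$, or the first point if none is plausible. By Lemma 3(b) and (16), $\theta\in\Theta_{\hat b}(L)$ with probability at least $1-\varepsilon/2$, where $L=c_0^3\exp(3x)$.

If $\theta\in\Theta_b(L)$, then $g_\theta$ and $g_b$ agree within a factor $L$, and so do $\kappa_j(\theta)$ and $\kappa_j(b)$. By (16), each $\log b_j$ is then confined to an interval of length $\log(c_0L^2)$ determined by $\theta$. Hence $\theta\in\Theta_b(L)$ for at most $\{1+\log(c_0L^2)\}^{Q+1}$ points $b$.

Apply Auerbach's lemma to the span of $K_0,\dots,K_Q$ with the norm $|\cdot|_{V_b}$. It provides a basis of unit vectors whose coordinate functionals have norm one. Extend these functionals by the Hahn–Banach theorem. We obtain at most $Q+1$ symmetric matrices $G_{bi}$ with $\|G_{bi}\|_{V_b}=1$ and

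$$|U|_{V_b}\le\sum_i|\operatorname{tr}(G_{bi}U)|\qquad\text{for every }U\text{ in the span.}$$

For $b\in\mathcal L$ and an integer vector $k$, define the cell

$$\{\theta\in\Theta_b(L):\ |\operatorname{tr}(G_{bi}V_\theta)-k_i|\le L'\text{ for all }i\}.$$

Choose the cell with $b=\hat b$ and $k_i=\lfloor Y'G_{\hat bi}Y\rfloor$.

Apply Lemma 1(b) and Chebyshev's inequality to the boundedly many pairs $(b,i)$ with $\theta\in\Theta_b(L)$. This proves (c) for a suitable $L'=L'(\varepsilon,Q)$. For each such $b$, at most $(2L'+1)^{Q+1}$ cells contain $\theta$, which proves (b).

Finally, two points $\theta,\theta'$ of one cell satisfy $|V_\theta-V_{\theta'}|_{V_b}\le2(Q+1)L'$. They also satisfy $\operatorname{tr}(AV_b)\le L\min\{g_\theta(A),g_{\theta'}(A)\}$ for all $A\succeq0$. Lemma 2(b) gives (a). □

**Lemma 5.** *For each $\varepsilon>0$ there is $H_2=H_2(\varepsilon,Q)$ with the following property. Let $\Theta_*\subset\Theta$ be convex, and let $\mathcal M$ be a convex set of positive definite matrices. Suppose $d_{-p}(V_{\theta'},M)>H_2$ for all $\theta'\in\Theta_*$ and $M\in\mathcal M$. Then there is a test, with both error probabilities at most $\varepsilon$, of*

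$$\{\beta_p=0,\ \|\beta\|\le1,\ \theta\in\Theta_*\}\qquad\text{against}\qquad\{V_\theta+X\beta\beta'X'\in\mathcal M\}.$$

*Proof.* We may assume that $\Theta_*$ and $\mathcal M$ are nonempty. Take $\tilde X=X_{-p}$. Let $t\ge c_0$, to be chosen later, and put $H_2=9t^2$.

We first build a test of each $b\in\mathcal L$. Put $\Theta'=\Theta_*\cap\Theta_b(c_0)$, and reject $b$ outright if this set is empty. Otherwise define

$$\mathcal K_1=\{V_{\theta'}:\theta'\in\Theta'\}+t\mathcal B(V_b),\qquad \mathcal K_2=V_b/t-\mathcal S+\{B:B\succeq0\}.$$

By (13) and Lemma 2(b), $\mathcal M\cap\mathcal K_1\cap\mathcal K_2$ is empty. So the convex set $\{(M-B_1,\,B_2-M):M\in\mathcal M,\ B_i\in\mathcal K_i\}$ omits the origin.

Separate this set from the origin by a nonzero pair $(A_1,A_2)$ of symmetric matrices. Necessarily $A_2\succeq0$, because $\mathcal K_2$ is closed under adding positive semidefinite matrices. Put $a=\sup_{\theta'\in\Theta'}\operatorname{tr}(A_1V_{\theta'})$, which is finite. Taking the infimum over $B_1$ and $B_2$ gives

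$$\{\operatorname{tr}(A_1M)-a-t\|A_1\|_{V_b}\}+\{\operatorname{tr}(A_2V_b)/t-g_M(A_2)\}\ge0,\qquad M\in\mathcal M.$$

For each $M$, some bracket whose matrix is nonzero must be nonnegative. If $A_1\ne0$, rescale $A_1$ and $a$ so that $\|A_1\|_{V_b}=1$. Then every $M\in\mathcal M$ satisfies

$$\operatorname{tr}(A_1M)\ge a+t\qquad\text{or}\qquad 0<g_M(A_2)\le\operatorname{tr}(A_2V_b)/t. \tag{19}$$

Put $A_3=A_1V_bA_1+\sum_jA_{bj}$. Reject $b$ if any of the following occurs:

$$\text{(i) }Y'A_1Y>a+t/2;\qquad\text{(ii) }\hat g(A_2)<\operatorname{tr}(A_2V_b)/\sqrt t;\qquad\text{(iii) }Y'A_3Y>t^{1/4}.$$

*Claim 1: Under the null hypothesis, $b=b(\theta)$ is rejected with probability at most $Ct^{-1/4}$.*

Here $\theta\in\Theta'$, $V_\theta\preceq V_b$, and the mean is admissible. By Lemma 1(b), event (i) has probability at most $28/t^2$. Since $E\hat g(A_2)\ge g_\theta(A_2)\ge\operatorname{tr}(A_2V_b)/c_0$, Lemma 1(c) bounds the probability of (ii) by $Ct^{-1/4}$. Lemma 1(b) and (17) give $E(Y'A_3Y)\le Q+3$, so Markov's inequality handles (iii).

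*Claim 2: Under the alternative, each $b$ escapes rejection with probability at most $Ct^{-1/8}$.*

Let $\nu=X\beta$ and $M=V_\theta+\nu\nu'$. If $\operatorname{tr}(A_3M)\ge\sqrt t$, Lemma 1(a) shows that (iii) fails with probability at most $Ct^{-1/8}$.

Otherwise (17) gives $\theta\le c_0\sqrt t\,b$, and also $\nu'A_1V_bA_1\nu\le\sqrt t$. Hence $\operatorname{Var}(Y'A_1Y)\le(2c_0^2+4c_0)t$. In the first case of (19), (i) fails with probability at most $C/t$, by Chebyshev's inequality. In the second case, (ii) fails with probability at most $t^{-1/2}$, by Markov's inequality.

Now reject the null hypothesis if every plausible $b$ is rejected. By Claim 1 and Lemma 3(a), the type I error is at most $C\exp(-x/2)+Ct^{-1/4}$. By Claim 2 and Lemma 3(c), the type II error is at most $C\exp(x/4)t^{-1/16}$. Choose first $x$ and then $t$. □

## Appendix C: Proofs of theorems

*Proof of Proposition 1.* For $A\succeq0$ we have $\|A\|_U\le2g_U(A)$. Hence $\operatorname{tr}(AV)\le(1+2\gamma)g_U(A)$. Also $\operatorname{tr}(AV)\le g_V(A)$, so Lemma 2(b) gives the first bound.

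For the second bound, let $H>d$, and choose $S_0,S_1$ for which the expression in (7) is below $H$. Put $B=V+XS_0X'$. Then

$$U-V=X(S_0-S_1)X'+B^{1/2}EB^{1/2},\qquad\|E\|_F\le H\exp(H).$$

Write $XS_0X'$ as a combination of matrices $\nu\nu'$, with $\nu$ admissible and total weight at most $H$. Expanding gives $\operatorname{tr}(ABAB)\le(1+H)^2\|A\|_V^2$ for every symmetric $A$. Therefore $|\operatorname{tr}\{A(U-V)\}|\le\{H+H(1+H)\exp(H)\}\|A\|_V$. Exchange $U$ and $V$, and let $H\downarrow d$. □

*Proof of part 1 of Theorem 1.* Replacing $X$ by $RX$ and $D_p$ by $R^2D_p$, we may take $R=1$. Let $T=Y'A_eY$.

If $e$ is absent, the mean is admissible and $V_\theta\preceq V$. By (10) and Lemma 1(b), $(ET^2)^{1/2}\le1+\sqrt7$. Lemma 1(a) gives the first bound.

Suppose the size of $e$ exceeds $tr_e$. Then $\theta_qK_q/t$, or $X\beta\beta'X'/t$ for a fixed effect, belongs to $\mathcal D_e$. By (10), the corresponding term contributes at least $t$ to $ET$, and the other terms contribute at least $-1$. Hence $(ET^2)^{1/2}\ge t/2$ for $t\ge2$, and Lemma 1(a) gives the second bound. For $t<2$ the bound is trivial. □

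*Proof of part 2 of Theorem 1.* Again take $R=1$. We may assume that $\eta=t^{-1/2}\le1/4$. For a random effect, put $M_*=r_eK_q$. For a fixed effect, choose $M_*=XSX'\in\mathcal C_e$ with $\operatorname{tr}S\le1$ and $\operatorname{tr}(D_pS)\ge r_e/2$.

By (5), $M_*-\sum_{j\in I_e}c_jK_j\in\mathcal B(V)$ for some $|c_j|\le b_j$. Put

$$M_0=V/2+\eta\sum_{j\in I_e}c_jK_j,\qquad M_1=V/2+\eta M_*.$$

Both matrices dominate $V/4$, and their difference lies in $\eta\mathcal B(V)$. Lemma 2(a) gives $S_0,S_1$ with total trace at most $\eta$ and

$$\delta(M_0+XS_0X',M_1+XS_1X')\le10\sqrt\eta.$$

For a fixed effect, $S_0$ and $S_1$ vanish on block $p$. Define two priors.

- The null prior has $\theta_j=b_j/2+\eta c_j$ for $j\in I_e$, and $\beta\sim N(0,S_0)$. For a random effect, it has $\theta_q=0$.
- The alternative prior has $\theta_j=b_j/2$ for $j\in I_e$. For a random effect, it has $\theta_q=\eta r_e$ and $\beta\sim N(0,S_1)$. For a fixed effect, it has $\beta\sim N(0,\eta S+S_1)$.

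The marginal laws of $Y$ are $N(0,M_i+XS_iX')$. By (14), they are within $10\sqrt\eta$ in total variation.

By Markov's inequality, each prior gives mass at most $2\eta$ to $\|\beta\|>1$. The effect is absent under the null prior. Under the alternative prior, a random effect has size $\eta r_e>r_e/t$. A fixed effect has expected size at least $\eta r_e/2$. By Lemma 1(a), its size is at most $\eta^2r_e=r_e/t$ with probability at most $C\sqrt\eta$.

Averaging the errors of any rule over the two priors shows that its two largest errors sum to at least $1-C\sqrt\eta$. □

*Proof of Theorem 2.* First let $R=1$, and fix $\eta\in(0,1)$. Take the cells of Lemma 4 with error $\eta/2$. Select random effect $q$ if the chosen cell has no point with $\theta_q=0$.

Suppose that the chosen cell contains $\theta$. Then no absent random effect is selected, and every $q$ with $\Delta_q^{\rm ran}(\theta)>H_1$ is selected.

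For fixed effect $p$, take $H_2$ from Lemma 5 with error $\eta/(2H_1)$. Given a cell $\Theta_*$, call $r\ge0$ *confusable* if there are $\theta',\theta''\in\Theta_*$ and $S$ with

$$\operatorname{tr}S\le1,\qquad\operatorname{tr}(D_pS)\ge r,\qquad d_{-p}(V_{\theta'},V_{\theta''}+XSX')\le H_2.$$

The values that are not confusable form an interval. Hence

$$\mathcal M=\{V_{\theta''}+XSX':\ \theta''\in\Theta_*,\ \operatorname{tr}S\le1,\ \operatorname{tr}(D_pS)\text{ is not confusable}\}$$

is convex, and Lemma 5 supplies a test for this cell. Select $p$ if the test of the chosen cell rejects.

Let $\theta\in\Theta_*$. If $\beta_p=0$, the null hypothesis of this test holds. If $\Delta_p^{\rm fix}(\theta,\beta'D_p\beta)>H(\eta):=H_1+1+H_2$, then $\beta'D_p\beta$ is not confusable, by (9). The alternative then holds, with $S=\beta\beta'$.

At most $H_1$ cells contain $\theta$. In either case, a union bound over these cells shows that the error probability is at most $\eta/2+H_1\cdot\eta/(2H_1)=\eta$. We thus have a rule that errs with probability at most $\eta$ on each absent effect, and on each effect whose index exceeds $H(\eta)$.

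Run these rules with $\eta_k=2^{-k}\varepsilon$, $k\ge1$, and select an effect if any of them does. Part 1 follows from $\sum_k\eta_k=\varepsilon$. Parts 2 and 3 hold with $\psi(y)=\min[1,\inf\{\eta_k:H(\eta_k)<y\}]$.

For general $R\ge1$, replace $X$ by $RX$ and $D_p$ by $R^2D_p$. This divides the trace terms in (7) and (9) by $R^2$. Each index is therefore reduced by a factor of at most $R^2$. □

*Proof of Theorem 3.* Choose a point in (8) or (9), together with the operators in (7), at which the objective is below $H$. For a fixed effect, the operators that occur in $d_{-p}$ may be taken to vanish on block $p$.

This gives two centered Gaussian priors for $\beta$, each with $E\|\beta\|^2<H$. The first is paired with $\theta'$, and makes $e$ absent. The second is paired with $\theta$ for a random effect and with $\theta''$ for a fixed effect. In the latter case $E(\beta'D_p\beta)\ge r$. The two marginal laws of $Y$ are centered Gaussian laws with $\delta<H$.

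Let $\alpha_0$ and $\alpha_1$ be the selection probabilities under these laws. Then $\alpha_0\le\varepsilon+H/R^2$. The data processing inequality gives $\mathrm{KL}\ge\alpha_1\log(1/\alpha_0)-\log2$. By (14), provided that $\varepsilon+H/R^2<1$,

$$\alpha_1\le\frac{H^2\exp(H)+\log2}{-\log(\varepsilon+H/R^2)}.$$

A centered Gaussian quadratic form $\xi$ satisfies $E\xi^4\le15(E\xi^2)^2$. Hölder's inequality then gives $E\xi_+\ge(E\xi^2/60)^{1/2}$, and so $P(\xi\ge0)\ge1/60$. Apply this to $\xi=\beta'D_p\beta-E(\beta'D_p\beta)$.

It follows that, for $R^2\ge120H$, the second prior gives mass at least $1/120$ to the parameters described in the theorem. At one of them the selection probability is at most $120\alpha_1$. This is below $\eta$ when $R$ is large and $\varepsilon$ is small. □

*Proof of Corollary 2.* If an index is bounded along a subsequence, Theorem 3 with $\eta=1/2$ shows that (B.1) and (B.2) cannot both hold.

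Conversely, suppose that the index $\Delta_n$ diverges. The function $\Delta_p^{\rm fix}(\theta,r)$ is nondecreasing in $r$. By the triangle inequality, it is 1-Lipschitz in $\theta$ with respect to $d$. Use Theorem 2 with $\varepsilon_n\to0$ and $R_n\to\infty$ so slowly that the corresponding functions $\psi_n$ satisfy $\psi_n\{(\Delta_n-R_n)/R_n^2\}\to0$. This gives (B.1) and (B.2).

For the last statement, let $\Delta_n$ be the smallest index of a present effect, and apply a union bound over the $P+Q$ effects. □

## References

Aronow, P. M. and Lopatto, P. (2026) Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bhatia, R. (2007) *Positive Definite Matrices*. Princeton University Press.

Birgé, L. (1983) Approximation dans les espaces métriques et théorie de l'estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **65**, 181–237.

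Bondell, H. D., Krishna, A. and Ghosh, S. K. (2010) Joint variable selection for fixed and random effects in linear mixed-effects models. *Biometrics*, **66**, 1069–1077.

Butucea, C. and Stepanova, N. (2017) Adaptive variable selection in nonparametric sparse additive models. *Electronic Journal of Statistics*, **11**, 2321–2357.

Carbery, A. and Wright, J. (2001) Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, **8**, 233–248.

Chang, C.-H., Huang, H.-C. and Ing, C.-K. (2021) Inference of random effects for linear mixed-effects models with a fixed number of clusters. arXiv:2103.15095.

Chen, Y., Wang, Y. and Yu, G. (2026) Moment-based selection of multiresponse linear mixed-effects models. arXiv:2607.01971.

Comminges, L. and Dalalyan, A. S. (2013) Minimax testing of a composite null hypothesis defined via a quadratic functional in the model of regression. *Electronic Journal of Statistics*, **7**, 146–190.

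Donoho, D. L. and Nussbaum, M. (1990) Minimax quadratic estimation of a quadratic functional. *Journal of Complexity*, **6**, 290–323.

Ekvall, K. O. and Bottai, M. (2025) Uniform inference in linear mixed models. arXiv:2507.19633.

Fan, Y. and Li, R. (2012) Variable selection in linear mixed effects models. *The Annals of Statistics*, **40**, 2043–2068.

Ingster, Yu. I. and Suslina, I. A. (2003) *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer.

Janson, S. (1997) *Gaussian Hilbert Spaces*. Cambridge University Press.

Jiang, J. and Rao, J. S. (2003) Consistent procedures for mixed linear model selection. *Sankhyā*, **65**, 23–42.

Juditsky, A. and Nemirovski, A. (2020) *Statistical Inference via Convex Optimization*. Princeton University Press.

Lai, R. C. S., Huang, H.-C. and Lee, T. C. M. (2012) Fixed and random effects selection in nonparametric additive mixed models. *Electronic Journal of Statistics*, **6**, 810–842.

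Le Cam, L. (1973) Convergence of estimates under dimensionality restrictions. *The Annals of Statistics*, **1**, 38–53.

Müller, S., Scealy, J. L. and Welsh, A. H. (2013) Model selection in linear mixed models. *Statistical Science*, **28**, 135–167.

Rao, C. R. (1971) Estimation of variance and covariance components—MINQUE theory. *Journal of Multivariate Analysis*, **1**, 257–275.

Ruppert, D., Wand, M. P. and Carroll, R. J. (2003) *Semiparametric Regression*. Cambridge University Press.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020) Optimal estimation of variance in nonparametric regression with random design. *The Annals of Statistics*, **48**, 3589–3618.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008) Effect of mean on variance function estimation in nonparametric regression. *The Annals of Statistics*, **36**, 646–664.
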